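# The Price of Continuity in Rank-1 Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a rank-one matrix from a subset of its entries under arbitrary perturbations, and ask how much accuracy is lost by requiring the estimate to depend continuously on the data. Accuracy is measured by the ratio between the squared residual of an algorithm and the smallest possible one. For positive matrices with weighted entries we answer the question on every mask: the optimal ratio is exactly half the length of the longest cycle in the graph of revealed entries. Without weights, the optimal ratio on the worst $n\times n$ mask lies between $n-1$ and $n$. A matrix scaling algorithm comes within a factor two of the weighted optimum, and is also minimax for small disturbances. If no entry is inflated by more than a factor $c$, we determine the exact worst-mask ratio, which equals $1$ up to $c=2$ and grows like $0.407\log c$. Finally, for matrices with arbitrary signs, a finite ratio is possible if and only if every cycle of length at least six has at least two chords.

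## 1 Introduction

We are given perturbed entries of a positive rank-one matrix $A^0$ on an arbitrary mask $\Omega$, viewed as the edge set of a bipartite graph $G$. Hendrickx, Olshevsky and Saligrama [1] proposed two algorithms for this problem, based on weighted log least squares and on a Markov chain. The first is minimax as the disturbance tends to zero. For larger disturbances its guarantee deteriorates, in part through the largest ratio $c$ between a revealed entry and its true value. They suggest that this factor comes from taking logarithms.

Both algorithms are continuous functions of the revealed entries. So is any estimate defined by a well-posed linear system or strictly convex program whose coefficients vary continuously with the data. Nonconvex least squares is different: it can jump. This leads to our question. *How well can any continuous algorithm do when the disturbance is not small?*

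We place no limit on running time or on the steepness of the algorithm. We show that continuity nevertheless has a price, which is governed by the cycles of $G$. We compute this price exactly in terms of the graph (Theorem 2) and in terms of $c$ (Theorem 3), and give a simple algorithm that attains both up to constant factors (Theorem 1). We then show that positivity is essential. Without it the price is infinite, except on one classical family of graphs (Theorem 4).

### 1.1 Motivating Example: Deciding Which Entry to Blame

Suppose that all four entries of
$$\begin{pmatrix}1&\epsilon\\ \epsilon^2&1\end{pmatrix}$$
are revealed. This matrix is within distance $1$ of a positive rank-one matrix. The log least square algorithm of [1] spreads the logarithmic discrepancy $3\log(1/\epsilon)$ over the entries in proportion to their inverse squares. It therefore replaces $\epsilon^2$ by $(1+o(1))/\epsilon$, and its residual is unbounded as $\epsilon\to0$.

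This defect can be repaired, but a subtler one cannot. Let $G$ be a cycle of length $2k$. In a rank-one matrix, the odd and the even entries along the cycle have equal products. Suppose that the even entries are reliable and that the product of the odd ones is far too large. The best explanation lowers one odd entry almost to zero, and there are $k$ candidates. As the data vary, a continuous algorithm must pass from one explanation to another. Brouwer's theorem will show that, on some input, it pays $k$ times the cost of the best one.

## 2 Related Work

Rank-one completion on arbitrary masks has been treated by log-linear estimators [1, 2] and by semidefinite programming [3]. The lower bounds of [1] exhibit distant matrices that explain the same data, so they apply to continuous and discontinuous algorithms alike. Gillis and Glineur [4] proved that rank-one least squares with weights or missing entries is NP-hard. Our lower bounds are of a third kind. They are topological and need no complexity assumption.

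Continuous near-best approximation is an established topic in approximation theory, where topological obstructions are well known; see [5] and the survey [6]. Kumabe and Yoshida [7] study Lipschitz algorithms for graph problems, and observe that deterministic algorithms with discrete outputs must jump. We are not aware of earlier bounds on the price of continuity for rank-one completion on a general mask.

Several of our tools are borrowed. Our first algorithm is the maximum likelihood estimate in Goodman's quasi-independence model [8], applied to the *squared* entries. Theorem 1(b) is the standard comparison of Kullback–Leibler and Hellinger distances [9] in this setting. Our two upper bounds in terms of $k$ are nonlinear analogues of the charging and threshold arguments for covering problems [10, 11]. Gluing local solutions by partitions of unity follows Michael [12], and Proposition 1 is an instance of the boundedness of scaled projections [13]. The graphs in Theorem 4 also arise in algebraic statistics, as those whose quasi-independence model has a rational maximum likelihood estimate [14].

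## 3 Problem Statement

Let $\mathcal R$ be the set of positive rank-one $m\times n$ matrices. We observe
$$a_e=A^0_e+\Delta_e>0,\qquad e=(i,j)\in\Omega,$$
with $A^0\in\mathcal R$ and $\Delta$ arbitrary. The input may also contain weights $w_e>0$, such as the number of samples behind each entry. We write $\|v\|_w^2=\sum_{e\in\Omega}w_ev_e^2$, and drop the index for unit weights, which is the setting of [1].

**Assumption 1.** *The graph $G$ is connected and is not a tree.*

On a tree all positive data can be fitted exactly. We denote by $2k$ the length of the longest cycle of $G$, and by $2k_0$ that of its longest chordless cycle.

An *algorithm* maps each input to an estimate $\hat A\in\mathcal R$. It has *ratio* $\Gamma$ if
$$\|\hat A-a\|_w^2\le\Gamma\,\|A^0-a\|_w^2\tag{1}$$
for every input and every $A^0\in\mathcal R$. Every $\Gamma>1$ is achievable if jumps are allowed. The **price of continuity** $\Gamma(G)$ is the infimum of the ratios of algorithms that are continuous in $(a,w)$. We write $\Gamma_1(G)$ for the same quantity when all weights are fixed to $1$.

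**Relation to estimation.** An algorithm with finite ratio is *consistent* in the sense of [1]: it returns $A^0$ when $\Delta=0$. Moreover, (1) gives $\|\hat A-A^0\|_w\le(1+\sqrt\Gamma)\|\Delta\|_w$. Hence $\hat A$ is what every consistent algorithm would return under some disturbance at most $1+\sqrt\Gamma$ times larger. Up to this inflation of the disturbance, the algorithm is minimax among consistent algorithms for every loss function at once.

## 4 A matrix scaling algorithm

### 4.1 Algorithm Description

We return the matrix $\hat A\in\mathcal R$ whose rows and columns have the same norms on $\Omega$ as the data:
$$\sum_{e\ni z}w_e\hat A_e^2=\sum_{e\ni z}w_ea_e^2\qquad\text{for every node }z\text{ of }G.\tag{2}$$
These are the optimality conditions of
$$\min_{B\in\mathcal R}\ \sum_{e\in\Omega}w_ea_e^2\,\psi\Big(\log\frac{B_e}{a_e}\Big),\qquad \psi(t)=\mathrm e^{2t}-1-2t.\tag{3}$$
The vectors $(\log B_e)_{e\in\Omega}$ form a linear space, on which the objective is coercive and has a positive definite Hessian. So $\hat A$ exists, is unique, and is a smooth function of $(a,w)$. Solving (2) amounts to scaling the matrix of weights to prescribed row and column sums, for which fast algorithms are available [15].

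### 4.2 Accuracy Results

As in [1], let $L_{W^0}$ and $K_{W^0}$ be the Laplacians of $G$ and of the complete bipartite graph, with edge weights $(A^0_{ij})^2$. Let $R_{\max}$ be the largest resistance between a row and a column in the first of these weighted graphs.

**Theorem 1.** *The estimate (2) has the following properties.*

*(a) It has ratio $2k$.*

*(b) If $a_e\le cA^0_e$ on $\Omega$ for some $c\ge1$, then (1) holds with $\Gamma=2+2\log c$.*

*(c) For unit weights, if $\|\Delta\|\sqrt{R_{\max}}\le1/4$, the error on the whole matrix satisfies*
$$\|\hat A-A^0\|_F^2\le\lambda_{\max}(K_{W^0}L_{W^0}^\dagger)\,\|\Delta\|^2\,\mathrm e^{9\sqrt{R_{\max}}\|\Delta\|}.$$

The algorithm needs to know neither $k$, nor $c$, nor $\|\Delta\|$. Part (c) contains no factor $c$. As $\Delta\to0$, it matches the lower bound of [1, Theorem 2], including the constant.

## 5 Fundamental lower bounds

Our main result shows that no continuous algorithm improves on Theorem 1(a) by more than a factor two, whatever the mask.

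**Theorem 2.** *For every mask,*
$$\Gamma(G)=k\qquad\text{and}\qquad k_0-1\le\Gamma_1(G)\le k.$$

Taking $G$ to be a cycle gives the following consequence in the setting of [1].

**Corollary 1.** *The largest value of $\Gamma_1(G)$ over $n\times n$ masks lies in $[n-1,n]$.*

The inputs used for Theorem 2 contain greatly inflated entries. We now determine what is gained by excluding them. Let
$$\phi(t)=(1-\mathrm e^t)^2,\qquad\text{so that}\qquad(B_e-a_e)^2=a_e^2\,\phi\big(\log(B_e/a_e)\big).$$
For $c>1$, let $\phi_c$ be the greatest convex minorant of $\phi$ on $[-\log c,\infty)$, and set
$$\gamma(c)=\sup_{-\log c\le t<0}\phi(t)/\phi_c(t).$$

**Theorem 3.** *Suppose that (1) is required only when $a_e\le cA^0_e$ on $\Omega$.*

*(a) Every ratio above $\gamma(c)$ is achieved by a continuous algorithm, on every mask and for arbitrary weights.*

*(b) For every ratio below $\gamma(c)$ there is a cycle mask on which no continuous algorithm achieves it, even for unit weights.*

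*(c) We have $\gamma(c)=1$ if and only if $c\le2$. As $c\to\infty$, $\gamma(c)\sim\beta\log c$, where $\beta=\max_{s>0}(1-\mathrm e^{-s})^2/s\approx0.407$.*

Thus any mask-independent ratio must depend on $c$, whether or not the algorithm takes logarithms. The algorithm in (a) essentially minimizes the convexified loss. Part (b) says that, in the worst case, no continuous method does better than convexification.

## 6 A recursive algorithm for matrices with signs

It is suggested in [1] that signs can be recovered in a post-processing step. We now ask whether they can be handled continuously. In this section the weights are $1$ and $a\in\mathbb R^\Omega$ is arbitrary. Let $X_G\subset\mathbb R^\Omega$ be the closure of the set of restrictions to $\Omega$ of real matrices $xy^T$. A *signed algorithm* is a map $F:\mathbb R^\Omega\to X_G$. It has ratio $\Gamma$ if $\|F(a)-a\|^2\le\Gamma\operatorname{dist}(a,X_G)^2$ for all $a$.

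### 6.1 Algorithm

Call a bipartite graph *doubly chordal* if every cycle of length at least six has at least two chords. Let $G$ be connected and doubly chordal, with $N$ nodes; we allow trees here. If $N\le3$, then $X_G=\mathbb R^\Omega$ and we return $a$.

Otherwise, Lemma C.1 splits the nodes into sets $V_1,V_2$ of size at most $2N/3$, such that the edges between them form a complete block $P\times Q$, with $P\subset V_1$ and $Q\subset V_2$. Let $G_1$ be induced by $V_1$ and one node of $Q$, and let $G_2$ be induced by $V_2$ and one node of $P$. Both are connected and doubly chordal, and have fewer than $N$ nodes. Write $a=(a^1,Z,a^2)$, where $a^i$ collects the entries inside $V_i$ and $Z$ is the $P\times Q$ block.

**Algorithm 1**

1. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $Z$, with $\sigma_2=0$ if $Z$ is a vector. Let $\xi,\zeta$ be a leading pair of unit singular vectors. Set $u=(\sigma_1-\sigma_2)\xi$ and $v=(\sigma_1-\sigma_2)\zeta$.
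2. Run the algorithm on $G_1$ with data $(a^1,u)$ and on $G_2$ with data $(a^2,v)$. Call the results $(b^1,\hat u)$ and $(b^2,\hat v)$.
3. Return $(b^1,J(\hat u,\hat v),b^2)$, where $J(u,v)=uv^T/\max(\|u\|,\|v\|)$ and $J(0,0)=0$.

### 6.2 Accuracy Results

**Theorem 4.** *(a) If $G$ is doubly chordal, Algorithm 1 is a signed algorithm that fixes $X_G$ and has Lipschitz constant at most $3(m+n)^3$. It therefore has ratio $(1+3(m+n)^3)^2$.*

*(b) If $G$ is not doubly chordal, no continuous signed algorithm has a finite ratio.*

For positive data, in contrast, a Lipschitz algorithm always exists.

**Proposition 1.** *On every mask, let $\hat A\in\mathcal R$ have the same row and column sums on $\Omega$ as $a>0$. This algorithm is consistent, and $a\mapsto(\hat A_e)_{e\in\Omega}$ is $|\Omega|$-Lipschitz.*

## 7 Discussion and Conclusions

Continuity costs nothing for small disturbances. For large ones it costs a factor $k$ in the squared residual, and it can cost an infinite factor once signs are allowed.

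Three limits of these results should be noted. First, the lower bounds concern rank-one outputs and their error on the revealed entries. They are not minimax lower bounds for the error on the whole matrix. Second, the algorithms that approach the ratio $k$ come from an existence argument, and our explicit algorithm only guarantees $2k$. Third, we have not determined $\Gamma_1(G)$ when $k_0$ is much smaller than $k$. It can then be far below $\Gamma(G)$: on the complete mask, the Perron–Frobenius theorem gives $\Gamma_1(G)=1$, while $\Gamma(G)=\min(m,n)$.

It would also be interesting to know whether the constant in Proposition 1 can be reduced to $O(\sqrt k)$ by another algorithm. By Theorem 2, this order would be optimal on cycles.

## A Accuracy proofs for positive matrices

**Notations.** The edges of a cycle of $G$ fall into two alternating classes, which we call $U$ and $O$. Every rank-one matrix satisfies
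$$\prod_{e\in U}B_e=\prod_{e\in O}B_e.\tag{4}$$
Conversely, positive values on one cycle that satisfy (4) extend to a matrix in $\mathcal R$. The factors at the nodes outside the cycle can be arbitrary positive numbers.

### A.1 Theorem 1

**Part (a).** Discard the edges on which $\hat A_e=a_e$. Orient the others from row to column if $\hat A_e<a_e$, and from column to row otherwise. By (2), $f_e=w_e|a_e^2-\hat A_e^2|$ is a circulation. Hence $f=\sum_C\lambda_C\mathbf 1_C$ for some simple directed cycles $C$ and some $\lambda_C>0$. Define
$$g_e=\frac{w_e(\hat A_e-a_e)^2}{f_e}=\frac{|a_e-\hat A_e|}{a_e+\hat A_e}\in(0,1),\qquad h_e=\frac{w_e(A^0_e-a_e)^2}{f_e}.$$
Then
$$\|\hat A-a\|_w^2=\sum_C\lambda_C\sum_{e\in C}g_e,\qquad\|\Delta\|_w^2\ge\sum_C\lambda_C\sum_{e\in C}h_e.$$
It therefore suffices to prove, for each $C$, that
$$H:=\sum_{e\in C}h_e\ \ge\ \frac1{|C|}\sum_{e\in C}g_e.\tag{5}$$

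This is clear if $H\ge1$, so assume $H<1$. Since $C$ is directed, $\hat A_e<a_e$ on one class $U$ and $\hat A_e>a_e$ on the other class $O$. We have
$$\frac{A^0_e}{\hat A_e}\ge\frac{1-h_e}{1-g_e}\quad(e\in U),\qquad\frac{A^0_e}{\hat A_e}\le\frac{1+h_e}{1+g_e}\quad(e\in O).$$
Indeed, both denominators on the right equal $2\hat A_e/(a_e+\hat A_e)$, and both inequalities then reduce to $(A^0_e-\hat A_e)^2\ge0$.

Let $g_U,g_O$ be the maxima of $g$ on the two classes. Since $A^0$ and $\hat A$ both satisfy (4),
$$1-H\le\frac{\prod_U(1-h_e)}{\prod_O(1+h_e)}\le\frac{\prod_U(1-g_e)}{\prod_O(1+g_e)}\le\frac{1-g_U}{1+g_O}.$$
Thus $H\ge(g_U+g_O)/(1+g_O)\ge(g_U+g_O)/2$, which implies (5).

**Part (b).** We claim that
$$\phi(t)\le\psi(t)\le\big(2+2\max(0,-t)\big)\,\phi(t).\tag{6}$$
Put $z=\mathrm e^t-1$, so that $\phi=z^2$ and $\psi-\phi=2(z-\log(1+z))\ge0$. This difference is at most $z^2$ when $t\ge0$. When $t<0$ it equals
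$$z^2+2\sum_{j\ge3}\frac{|z|^j}{j}\le z^2+2z^2\sum_{j\ge1}\frac{|z|^j}{j}=(1-2t)z^2.$$
This proves (6). Comparing the values of (3) at $\hat A$ and at $A^0$ gives (b).

**Part (c).** Write $s_{ij}=\log(\hat A_{ij}/A^0_{ij})=u_i-u_j$, and set
$$E^2=u^TL_{W^0}u=\sum_{e\in\Omega}(A^0_es_e)^2,\qquad S=\max_{i,j}|s_{ij}|,\qquad\delta=\|\Delta\|\sqrt{R_{\max}}.$$
We may assume $E>0$. The variational definition of resistance gives $S\le E\sqrt{R_{\max}}$. By (2), $\sum_\Omega s_e(\hat A_e^2-a_e^2)=0$. Therefore
$$\sum_\Omega(A^0_e)^2s_e(\mathrm e^{2s_e}-1)=\sum_\Omega s_e(2A^0_e\Delta_e+\Delta_e^2)\le2E\|\Delta\|(1+\delta/2).$$
For $\theta\in(0,1]$ and $|s|\le S$ we have $s(\mathrm e^{2s}-1)\ge s(\mathrm e^{2\theta s}-1)\ge2\theta s^2\mathrm e^{-\theta S}$. It follows that
$$\theta E\,\mathrm e^{-\theta S}\le\|\Delta\|(1+\delta/2),\qquad\theta S\,\mathrm e^{-\theta S}\le\delta(1+\delta/2)\le\tfrac9{32}<\tfrac12\mathrm e^{-1/2}.$$
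So $\theta S$ never equals $1/2$, and hence $S<1/2$. Taking $\theta=1$ gives $S\le2\delta$ and $E\le\mathrm e^{5\delta/2}\|\Delta\|$. Finally,
$$\|\hat A-A^0\|_F^2\le\mathrm e^{2S}u^TK_{W^0}u\le\mathrm e^{4\delta}\lambda_{\max}(K_{W^0}L_{W^0}^\dagger)E^2,$$
which proves (c). □

### A.2 Upper bounds in Theorem 2

Least squares solutions cannot be chosen continuously, but *distributions* over near-optimal solutions can. The next lemma converts such a distribution into a single matrix.

**Lemma A.1.** *Let $B$ be a random element of $\mathcal R$ with finite support. Let $r_e>0$ satisfy $r_e^2\ge k\,\mathbb E(B_e-a_e)^2$ for all $e\in\Omega$. Then some $B'\in\mathcal R$ satisfies $|B'_e-a_e|\le r_e$ for all $e\in\Omega$.*

*Proof.* Writing $\log B'_{ij}=u_i-u_j$ turns the requirement into a system of difference constraints. Such a system is feasible if and only if it has no negative cycle. We must therefore show that
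$$\prod_U(a_e-r_e)\le\prod_O(a_e+r_e)\tag{7}$$
for every cycle of $G$, and every labelling of its classes such that $r_e<a_e$ on $U$. Let the cycle have length $2\ell\le2k$. Put
$$\rho_e=r_e/a_e,\qquad\alpha_e=B_e/a_e-1,\qquad h_e=\alpha_e^2/\rho_e,$$
so that $\mathbb Eh_e\le\rho_e/\ell$. We use the identities
$$(1+\alpha)^2=(1-\rho)(1-h)+\frac{(\rho+\alpha)^2}{\rho}=(1+\rho)(1+h)-\frac{(\rho-\alpha)^2}{\rho}.$$
Together with (4), they imply that for every outcome
$$\prod_U\big[a_e^2(1-\rho_e)(1-h_e)_+\big]^{1/\ell}\le\prod_O\big[a_e^2(1+\rho_e)(1+h_e)\big]^{1/\ell}.\tag{8}$$
On the left, $(1-h_e)_+^{1/\ell}\ge(1-h_e)_+$, and the arithmetic-geometric mean inequality gives
$$\mathbb E\prod_U(1-h_e)_+^{1/\ell}\ge1-\sum_U\mathbb Eh_e\ge1-\frac1\ell\sum_U\rho_e\ge\prod_U(1-\rho_e)^{1/\ell}.$$
On the right, Hölder's inequality gives $\mathbb E\prod_O(1+h_e)^{1/\ell}\le\prod_O(1+\rho_e)^{1/\ell}$. Taking expectations in (8) and raising to the power $\ell/2$ yields (7). □

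Fix $\eta>0$ and let $d(a,w)=\inf_{B\in\mathcal R}\|B-a\|_w$. This function is continuous. By (4), it vanishes only when $a$ is the restriction of a matrix in $\mathcal R$. We first define the algorithm on the open set $\mathcal D=\{d>0\}$.

The open sets $\{(a,w)\in\mathcal D:\|B-a\|_w^2<(1+\eta)d^2\}$, indexed by $B\in\mathcal R$, cover $\mathcal D$. Let $(\mu_B)$ be a locally finite partition of unity subordinate to this cover. Define continuous positive functions $r_e$ by
$$r_e(a,w)^2=k\sum_B\mu_B(a,w)(B_e-a_e)^2+\frac{k\eta\,d^2}{|\Omega|w_e}.$$
They satisfy $\|r\|_w^2\le k(1+2\eta)d^2$.

By Lemma A.1, applied with slightly smaller radii, the open sets
$$\{(a,w)\in\mathcal D:\ |B_e-a_e|<r_e(a,w)\text{ for all }e\in\Omega\},\qquad B\in\mathcal R,$$
also cover $\mathcal D$. Let $(\nu_B)$ be a locally finite partition of unity subordinate to them, and return the geometric mean
$$\hat A_{ij}=\prod_BB_{ij}^{\nu_B(a,w)}.$$
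This matrix belongs to $\mathcal R$ and depends continuously on $(a,w)$. Each of its entries lies between the extreme values being averaged. Hence $|\hat A_e-a_e|<r_e$, and
$$\|\hat A-a\|_w^2\le k(1+2\eta)d^2.\tag{9}$$

When $d=0$, return the exact completion. Continuity at these inputs follows from (9), because a matrix in $\mathcal R$ is a continuous function of its entries on a spanning tree. Letting $\eta\to0$ gives $\Gamma_1(G)\le\Gamma(G)\le k$. □

### A.3 Theorem 3(a) and (c)

Put $T=\log c$. Since $\phi''(t)=2\mathrm e^t(2\mathrm e^t-1)$, the function $\phi$ is strictly concave to the left of $-\log2$ and strictly convex to its right. So $\gamma(c)=1$ exactly when $c\le2$.

For $c>2$, the graph of $\phi_c$ follows a segment from $(-T,\phi(-T))$ to a point of tangency $t_*\in(-\log2,0)$, and coincides with that of $\phi$ afterwards. For $c\le2$, set $t_*=-\log2$. In both cases, let $\Phi$ equal $\phi$ on $[t_*,\infty)$ and its tangent at $t_*$ on $(-\infty,t_*]$. Then $\Phi$ is convex and equals $\phi_c$ on $[-T,\infty)$. By concavity, $\Phi\ge\phi$ on $(-\infty,-T]$. Hence
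$$\phi\le\gamma(c)\,\Phi\ \text{ on }\mathbb R,\qquad\Phi\le\phi\ \text{ on }[-T,\infty).$$

Replace $\psi$ in (3) by $\Phi+\eta\psi$, with $\eta>0$. The objective is continuous in the input, and is strictly convex and locally uniformly coercive in $(\log B_e)_{e\in\Omega}$. Its minimizer is therefore unique and continuous in the input. Comparing it with $A^0$ and using (6) gives the ratio $\gamma(c)(1+\eta(2+2T))$. This proves (a).

It remains to prove the asymptotic formula. Convexity gives $\Phi(-s)\le s/T$ for $0\le s\le T$, so $\gamma(c)\ge\beta T$ for large $T$. For the reverse bound, put $s_*=-t_*$. The affine part of $\Phi$ has slope $-\sigma$, where
$$\sigma=\frac{\phi(-T)-\phi(t_*)}{T-s_*}=2\mathrm e^{-s_*}(1-\mathrm e^{-s_*}).$$
As $T\to\infty$, this gives successively $\sigma\to0$, $s_*\sim\sigma/2$ and $\sigma\sim1/T$. We bound $\phi(-s)/\Phi(-s)$ on three ranges.

- For $s\le s_*$ it equals $1$.
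- For $s_*\le s\le\sqrt{s_*}$ it is $O(\sqrt T)$, because $\phi(-s)\le s^2$ and $\Phi(-s)\ge s\,\phi(t_*)/s_*$.
- For $s\ge\sqrt{s_*}$ it is at most $\beta/(\sigma(1-\sqrt{s_*}))\sim\beta T$, because $\Phi(-s)\ge\sigma(s-s_*)$. □

### A.4 Proposition 1

The matrix $\hat A$ is the entrywise square of the estimate (2) for the data $\sqrt a$ and unit weights. So it is well defined, smooth and consistent.

Let $D$ be the incidence matrix of $G$, oriented from rows to columns, and let $V=\operatorname{diag}(\hat A_e)_{e\in\Omega}$. The vector $\hat A_\Omega$ satisfies $D\hat A_\Omega=Da$, and $\log\hat A_\Omega$ lies in the range of $D^T$. Differentiating shows that its Jacobian is $VD^T(DVD^T)^\dagger D$. Column $e$ of this matrix is the unit electrical current between the endpoints of $e$, for the conductances $\hat A_\Omega$. Such a current is acyclic, so its entries have magnitude at most $1$. The Jacobian thus has norm at most $|\Omega|$ throughout the convex set of positive data. □

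## B Lower Bounds

### B.1 Positive matrices: proof of Theorems 2 and 3(b)

The adversary wants to put its weight on the entries that the algorithm lowers most. Against a continuous algorithm, a fixed point lets it do so.

**Lemma B.1.** *Let $0<\delta<1/N$ and $\Sigma=\{p\in\mathbb R^N:p_i\ge\delta,\ \sum_ip_i=1\}$. Let $t:\Sigma\to\mathbb R^N$ be continuous, with $\frac1N\sum_it_i(p)\le-s\le0$ for all $p$. Then some $p\in\Sigma$ satisfies*
$$\sum_ip_i\,\phi(t_i(p))\ge(1-N\delta)\,\phi(-s).$$

*Proof.* Let $\Pi$ be the Euclidean projection onto $\Sigma$. By Brouwer's theorem, the map $p\mapsto\Pi(p-t(p))$ has a fixed point $p$. This point minimizes $q\mapsto q^Tt(p)$ over $\Sigma$, so $p_i=\delta$ unless $t_i(p)$ is a smallest coordinate of $t(p)$. The smallest coordinates thus carry weight at least $1-N\delta$. They are at most $-s$, and $\phi$ is decreasing on $(-\infty,0]$. □

**Proposition B.1.** *Let $\tau\in(-\infty,0]^N$ have mean $-s<0$, and put $\bar\phi=\frac1N\sum_i\phi(\tau_i)$. Suppose that a continuous algorithm has ratio $\Gamma$ in one of the following settings:*

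1. *The weights are part of the input, and $G$ contains a cycle of length $2N$.*
2. *The weights are $1$, and $G$ contains a chordless cycle of length $2N+2$.*
3. *The weights are $1$, $G$ is a cycle of length $2N+2$, and (1) is required only when $a\le cA^0$, where $\log c\ge\max_i|\tau_i|$.*

*Then $\Gamma\ge\phi(-s)/\bar\phi$.*

*Proof.* Fix $0<\delta<\min(s,1/N)$, a small $\eta>0$ and a large $M\ge1$. We construct an input that depends continuously on $p\in\Sigma$.

In setting 1, let $U=\{e_1,\dots,e_N\}$. Give $e_i$ the value $1$ and the weight $p_i$. Give the edges of $O$ the value $\mathrm e^{-s}$ and the weight $M$. Give all other edges the value $1$ and the weight $\eta$.

In settings 2 and 3, let $U=\{e_0,e_1,\dots,e_N\}$, and set
$$a_{e_i}=\sqrt{p_i}\quad(i\ge1),\qquad a_e=M\quad(e\in O),\qquad a_{e_0}=\frac{M^{N+1}\mathrm e^{Ns}}{\prod_i\sqrt{p_i}}\ge M.$$
Give all other edges the value $\eta$.

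In every setting, $\prod_Ua_e=\mathrm e^{Ns}\prod_Oa_e$, and $w_{e_i}a_{e_i}^2=p_i$ for $i\ge1$. Call the cycle edges other than $e_1,\dots,e_N$ *heavy*.

*A good fit exists.* For each of the $N$ cyclic shifts $\tau'$ of $\tau$, there is a matrix $A^0\in\mathcal R$ that agrees with $a$ on the heavy edges and has $A^0_{e_i}=a_{e_i}\mathrm e^{\tau'_i}$. We can make the edges outside the cycle contribute at most $\delta$ to its squared residual:

- In setting 1, these $N$ matrices can be fixed independently of $p$, $M$ and $\eta$. It suffices to take $\eta$ small.
- In setting 2, each such edge has an endpoint outside the cycle. Small factors at those nodes give $0<A^0_e<\eta$, and we take $|\Omega|\eta^2\le\delta$.
- In setting 3 there are no such edges, and $a\le cA^0$.

The contribution of the cycle is $\sum_ip_i\phi(\tau'_i)$, whose average over the shifts is $\bar\phi$. Applying (1) to the best shift gives
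$$\|\hat A-a\|_w^2\le\Gamma(\bar\phi+\delta)\qquad\text{for all }p\in\Sigma.\tag{10}$$

*The algorithm misses it.* By (10), $\hat A_e/a_e\to1$ on the heavy edges as $M\to\infty$, uniformly in $p$. Fix $M$ large. By (4), the continuous functions $t_i(p)=\log(\hat A_{e_i}/a_{e_i})$ then have mean at most $-s+\delta$. The squared residual of $\hat A$ is at least $\sum_ip_i\phi(t_i(p))$. So Lemma B.1 and (10) give
$$(1-N\delta)\,\phi(-s+\delta)\le\Gamma(\bar\phi+\delta).$$
Letting $\delta\to0$ completes the proof. □

For Theorem 2, take $\tau=(-Ns,0,\dots,0)$ and let $s\to\infty$. Then $\phi(-s)/\bar\phi\to N$. Setting 1 with $N=k$ gives $\Gamma(G)\ge k$, and setting 2 with $N=k_0-1$ gives $\Gamma_1(G)\ge k_0-1$.

For Theorem 3(b), use setting 3. If $c\le2$, the constant vector with entries $-\log c$ gives $\Gamma\ge1$. If $c>2$, take $\tau$ with entries in $\{-\log c,t_*\}$, where $t_*$ is defined in Section A.3. Then $\bar\phi=\phi_c(-s)$. As $N$ varies, the possible means $-s$ are dense in $[-\log c,t_*]$, so the resulting lower bounds have supremum $\gamma(c)$. □

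### B.2 Matrices with signs: proof of Theorem 4(b)

Let $C$ be a cycle of length $2\ell\ge6$ with at most one chord. A chord divides $C$ into two paths of length at least three. So $C$ has an edge $e$ that shares no endpoint with a chord. Label the classes so that $e\in O$, and let $f,f'\in U$ be its two neighbours on $C$.

For $M\ge1$, let $B^+$ be a rank-one matrix with the following entries on $C$: the value $1$ on $f$ and $f'$, the value $M$ on $O$, and the value $M^{\ell/(\ell-2)}$ on the rest of $U$. Take its factors outside $C$ to be zero. Obtain $B^-$ by negating the factors at both endpoints of $e$. On $\Omega$, the two matrices differ only at $f$ and $f'$, where $B^-$ equals $-1$.

Suppose that $F$ is continuous and has ratio $\Gamma$, and take $M>\sqrt{2\Gamma}$. Every point $a$ of the segment between the restrictions of $B^+$ and $B^-$ is within distance $\sqrt2$ of an endpoint. Hence $F(a)$ is positive on $C\setminus\{f,f'\}$. Identity (4) holds on $X_G$ by continuity, so $F(a)_f\ne0$ along the whole segment. But $F$ fixes both endpoints, where this coordinate equals $1$ and $-1$. This contradicts the intermediate value theorem. □

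## C Accuracy proofs for the recursive algorithm

**Lemma C.1.** *The nodes of a connected doubly chordal bipartite graph with $N\ge4$ nodes can be split into two sets of size at most $2N/3$, such that the edges between them form a complete bipartite graph.*

*Proof.* A connected graph is distance-hereditary if and only if it has no induced house, gem, domino or cycle of length at least five [16]. The house and the gem contain triangles, and the domino is a six-cycle with exactly one chord. So our graph is distance-hereditary.

By [17], it has rank-width at most one. This means that its nodes are the leaves of a tree of maximum degree three, in which every edge induces a bipartition whose adjacency matrix has rank at most one over $\mathbb F_2$. Some edge of such a tree has at most $2N/3$ leaves on each side. A nonzero binary matrix of rank one is the indicator of a block. □

**Lemma C.2.** *(i) For two blocks $Z,Z'$, the pairs in Step 1, which are defined up to a common sign, can be chosen so that*
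$$\|u-u'\|^2+\|v-v'\|^2\le8\|Z-Z'\|_F^2.$$
*(ii) The map $J$ is $1$-Lipschitz.*

*Proof.* (i) Let $\mathcal S_\lambda$ replace each singular value $\sigma_i$ by $(\sigma_i-\lambda)_+$. This is the proximal map of $\lambda$ times the nuclear norm, so it is $1$-Lipschitz. Put $\sigma=\sigma_1-\sigma_2$ and $Y=\sigma\xi\zeta^T=\mathcal S_{\sigma_2}(Z)$, and use primes for $Z'$. Assume $\sigma_2\le\sigma_2'$. Only one singular value of $Z$ can survive either threshold, so
$$\|Y-Y'\|_F\le(\sigma_2'-\sigma_2)+\|\mathcal S_{\sigma_2'}(Z)-\mathcal S_{\sigma_2'}(Z')\|_F\le2\|Z-Z'\|_F.$$
Let $x=\xi^T\xi'$ and $y=\zeta^T\zeta'$, and choose the common sign so that $x+y\ge0$. Since $|x|,|y|\le1$, we then have $x+y\ge2xy$. Therefore
$$\|u-u'\|^2+\|v-v'\|^2=2\sigma^2+2\sigma'^2-2\sigma\sigma'(x+y)\le2\|Y-Y'\|_F^2.$$

(ii) The map $J$ is continuous, and locally Lipschitz away from the origin. Where $\|u\|>\|v\|$, its differential is $(du_\perp v^T+u\,dv^T)/\|u\|$, where $du_\perp$ is the part of $du$ orthogonal to $u$. The two terms are orthogonal, so the squared norm is at most $\|du\|^2+\|dv\|^2$. The region $\|v\|>\|u\|$ is symmetric, and the remaining set has measure zero. □

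**Proof of Theorem 4(a).** A *flip* at a node negates all entries incident to that node. We prove by induction on $N$ that Algorithm 1 is well defined, commutes with flips, maps into $X_G$ and fixes $X_G$. All of this is clear for $N\le3$. Call a point of $X_G$ *regular* if it is generated by factors that are all nonzero. Regular points are dense in $X_G$.

*Signs.* Replacing $(u,v)$ by $(-u,-v)$ flips the node added to each of $G_1$ and $G_2$. By induction, this negates $\hat u$ and $\hat v$ and leaves $b^1,b^2$ unchanged, so the output is well defined. A flip at a node of $V_1$ acts as the same flip on $(a^1,u)$ and leaves $(a^2,v)$ unchanged. By induction it acts as the same flip on the output. The case of $V_2$ is symmetric.

*Range.* Suppose that $(b^1,\hat u)$ and $(b^2,\hat v)$ are regular. Then $J(\hat u,\hat v)$ is a nonzero multiple $\lambda$ of the outer product of their factors on $P$ and on $Q$. Within $V_1$, multiply the factors on the side of the bipartition containing $P$ by $\lambda$, and divide the others by $\lambda$. This preserves $b^1$ and shows that the output lies in $X_G$. The general case follows by density and the continuity of $J$.

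*Lipschitz constant.* By Lemma C.2, the constant for $G$ is at most $\sqrt8$ times the larger of the constants for $G_1$ and $G_2$. Each of these graphs has $N'$ nodes, with $N'-3\le\frac23(N-3)$. Since $\sqrt8<3$ and $\sqrt8\,(2/3)^3<1$, induction gives the bound $3(N-3)^3$ for $N\ge4$.

*Consistency.* If $a$ is regular, then $\sigma_2=0$, and $u,v$ are proportional to the factors of $a$ on $P,Q$. So $(a^1,u)\in X_{G_1}$ and $(a^2,v)\in X_{G_2}$, and Step 2 leaves them unchanged. As $J(u,v)=Z$, the output is $a$. By continuity, all of $X_G$ is fixed.

Finally, for any $b\in X_G$,
$$\|F(a)-a\|\le\|F(a)-F(b)\|+\|b-a\|\le\big(1+3(m+n)^3\big)\|a-b\|,$$
which gives the stated ratio. □
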